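\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\std}{\mathrm{std}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\Poly}{\mathrm{Poly}}
\newcommand{\hm}{\mathrm{hm}}
\DeclareMathOperator{\rank}{rank}

\title{How Many Low-Rank Heads Does Retrieval Take?\\ Matching Bounds via Biased Random Features}
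\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One full-rank attention head can retrieve the key nearest to a query, but the heads used in transformers have a rank $r$ far below the embedding dimension $d$. This paper determines how many such heads a single layer needs to retrieve the nearest of $N$ random keys with mean squared error $\eps$. Put $k=\eps^{-2}\log N$. For every $r\le d/2$, and for context lengths up to exponential in $d$, the answer is $\prod_{i=r+1}^d(1+k/i)$, up to universal constants in the exponent. In high dimension this is $(d/r)^{\Theta(\eps^{-2}\log N)}$. The previous lower bound, due to Amsel, Yehudai and Bruna, was $(d/r)^{\Omega(1/\eps)}$ and concerned two keys. Our upper bound is a random-feature attention layer whose query-key matrices are biased toward the identity.

The analysis also gives (1) an exponential separation between low and full rank at constant accuracy; (2) a proof of the conjecture of Amsel, Yehudai and Bruna that their separation for ranks close to $d$ needs no bound on the weights; and (3) the exact limiting error for fixed $N$ as $d/r\to\infty$, which is a staircase function of $\log H/\log(d/r)$, where $H$ is the number of heads.
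\end{abstract}

\section{Introduction}

The basic task of an attention layer \cite{vaswani} is retrieval: a query is compared with $N$ keys, and the best match is passed on. A single head whose query-key matrix is a large multiple of the identity does this to any accuracy. Transformers instead divide the embedding dimension $d$ among heads of much smaller rank $r$, so that no head can compute the inner product of a query and a key. Whatever is lost in rank has to be recovered by combining heads.

Amsel, Yehudai and Bruna \cite{amsel} showed that this is expensive. With two orthogonal keys in high dimension, mean squared error $\eps$ requires $(d/r)^{\Omega(1/\eps)}$ heads. The true cost was left open in three respects. First, even at rank one, their lower bound $d^{1/(4\eps)}$ is far from the upper bound of about $d^{2/\eps^2}$ for which they argue. Second, they leave $N>2$ and independent keys untreated, so their bounds do not say whether longer contexts need more heads. Third, their exponential separation for ranks close to $d$ assumes a bound on the value matrices, which they conjecture to be unnecessary. All three are parts of one question:
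\begin{center}
\emph{How many heads of \textbf{rank $r$} does one attention layer need to retrieve the nearest of $N$ keys?}
\end{center}

We answer it using an idea of Fu, Guo, Bai and Mei \cite{fu}. They regard a wide attention layer as a sample from an infinite mixture of random heads. They then show by Hermite expansion that giving the random query-key matrix an identity mean makes functions of query-key correlations much cheaper to represent. Their heads have full rank, but a random matrix of rank $r$ can also have mean proportional to the identity. For a suitable distribution of this kind, the average head is a smoothed copy of the full-rank head, and the smoothing is diagonal in the Hermite basis. Signed value matrices can undo it. We show that the cost of doing so is optimal among all low-rank layers, random or not.

The paper makes four contributions. Throughout, $k=\eps^{-2}\log N$ and $B(k)=\prod_{i=r+1}^d(1+k/i)$.
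\begin{itemize}
\item For every $r\le d-2$, error $\eps$ requires $\Omega(B(k)^{c})$ heads (Section~\ref{sec:lower}). The bound places no restriction on the weights and covers a larger class of heads than \cite{amsel}.
\item For every $r<d$ and every distribution of unit keys, $(kB(k))^{C}$ softmax heads suffice (Section~\ref{sec:upper}). For $r\le d/2$, the two bounds determine the logarithm of the number of heads up to a universal constant factor.
\item At constant accuracy, polynomially long contexts need $(d/r)^{\Theta(\log d)}$ heads, and exponentially long contexts need $e^{\Theta(d)}$. The conjecture on unbounded weights holds, with a larger bound than conjectured (Section~\ref{sec:examples}).
\item For fixed $N$ and $d/r\to\infty$, we compute the limit of the optimal error (Section~\ref{sec:stair}). In particular, the customary choice of $d/r$ heads is asymptotically no better than ignoring the query.
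\end{itemize}

\subsection{Related work}

\paragraph{Rank and number of heads}
The closest work is \cite{amsel}, whose target function and error criterion we adopt. Its lower bound also uses spherical harmonics, and its argument for an upper bound treats rank-one heads as random features. Limitations of a single low-rank head were shown earlier in \cite{bhojanapalli,sanford}. Later work studies the number of heads needed for retrieving several features \cite{yu} and for Boolean functions \cite{hsuxu,rajaraman}, and the feature rank needed by kernel attention \cite{opazo}. These papers concern other targets or other resources. We know of no earlier matching bounds for the nearest-neighbor function at general rank or context length.

\paragraph{Random features and polynomial approximation}
The infinite-head viewpoint, the identity bias and its Hermite analysis come from \cite{fu}, which studies learning with ReLU attention and does not constrain the rank. Passing to finitely many heads is Maurey's sampling argument \cite{barron}. Our lower bound belongs to a family of symmetry and dimension-counting arguments for shallow networks and kernels \cite{daniely,yehudai,kamath}. A staircase for the error of random-feature networks was proved in \cite{ghorbani}. The degree $\eps^{-2}\log N$, and its link with noise sensitivity, are familiar from the approximation of intersections of $N$ halfspaces \cite{kos}. Our constructions also use the Efron--Stein decomposition \cite{efron}, its anchored version \cite{kuo}, and Frullani's integral.

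\section{Preliminaries}

Let $d\ge3$ and $N\ge2$. The \emph{keys} are the columns $x_1,\dots,x_N\in\Sp$ of a random matrix $X$. The \emph{query} $y$ is uniform on $\Sp$ and independent of $X$. The target is the nearest key,
\[
f_\star(X,y)=\operatorname*{arg\,max}_{x\in\{x_1,\dots,x_N\}}\ip{x}{y}.
\]
This formula makes sense for almost every $y\in\R^d$ and depends only on the direction of $y$.

\paragraph{Attention layer}
For $q\in\R^d$, write $G(q)=X\,\mathrm{softmax}(X^\top q)$, suppressing the dependence on $X$. A \emph{standard head} of rank $r$ is a function
\begin{equation}\label{eq:head}
(X,y)\mapsto OV^\top G\big(K(Q^\top y+b)\big),\qquad O,V,K,Q\in\R^{d\times r},\quad b\in\R^r.
\end{equation}
As in \cite{fu}, the query map is affine. A layer is a sum of heads.

\paragraph{Generalized attention}
A \emph{generalized head} of rank $r$ has one of the forms
\[
\text{(type K)}\quad VX\phi(K^\top X,y),\qquad\qquad\text{(type Q)}\quad \Psi(X,Q^\top y).
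\]
Here $V\in\R^{d\times d}$ and $K,Q\in\R^{d\times r}$, and $\phi$ and $\Psi$ are arbitrary bounded measurable maps into $\R^N$ and $\R^d$. Type K contains the generalized heads of \cite{amsel}. Type Q allows any processing of the context. A standard head is of both types, and a generalized layer may mix the types.

Let $\cE_\std(H)$ be the infimum of $\E\|f_\star(X,y)-g(X,y)\|^2$ over layers $g$ of $H$ standard heads of rank $r$. Let $H_\std(\eps)$ be the least $H$ with $\cE_\std(H)\le\eps$. Define $\cE_\gen$ and $H_\gen$ in the same way, so that $H_\gen\le H_\std$.

\paragraph{Distribution of the keys}
The lower bound needs the following condition.

\begin{assumption}\label{ass}
$RX$ has the same law as $X$ for every $R\in O(d)$. With probability at least $1/2$, we have $\|x_i-x_j\|\ge1$ for all $i\ne j$.
\end{assumption}

It holds for uniformly random orthonormal keys, the model of \cite{amsel}. It also holds for independent uniform keys when $N\le e^{d/16}$, because $\Pr(\ip{x_1}{x_2}>1/2)\le e^{-d/8}$.

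\paragraph{Additional notation}
The letters $c,C$ denote positive universal constants that may change from line to line. Logarithms are natural. For real $t>0$, set
\begin{equation}\label{eq:B}
B(t)=\prod_{i=r+1}^d\Big(1+\frac ti\Big).
\end{equation}
For integer $t$, this equals $\binom{d+t}{t}/\binom{r+t}{t}=\prod_{j=1}^t\frac{d+j}{r+j}$. Bernoulli's inequality gives $B(at)\le B(t)^a$ for $a\ge1$.

\section{Retrieval with low-rank attention}\label{sec:main}

This section shows that $B(k)$, with $k=\eps^{-2}\log N$, governs the number of heads.

\subsection{Limits of low-rank attention}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
There are universal constants $c,\eps_0>0$ such that, under Assumption~\ref{ass}, for all $1\le r\le d-2$ and $0<\eps\le\eps_0$,
\[
H_\gen(\eps)\ge\tfrac1{32}B(k)^c.
\]
\end{theorem}

Appendix~\ref{app:lower} gives the proof. As a function of the query, the target has energy of order $\eps$ in spherical harmonics of high degree $\ell$. By symmetry, this energy is spread evenly over each harmonic space. We show that a head is correlated with the target along at most a $16B(\ell)^{-1/4}$ fraction of the directions in that space. This is a statement about the rank of a linear operator, so the size of the weights plays no role.

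\subsection{Expressivity of low-rank attention}\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
There is a universal constant $C$ such that, for every distribution of unit keys, all $1\le r\le d-1$ and all $0<\eps\le1/2$,
\[
H_\std(\eps)\le\big(kB(k)\big)^C.
\]
\end{theorem}

Appendix~\ref{app:upper} gives the proof, and Section~\ref{sec:overview} describes the construction.

For $r\le d/2$ we have $B(k)\ge(1+k/d)^{d/2}\ge\sqrt{k}$. After decreasing $\eps_0$, the factors $k$ and $1/32$ can therefore be absorbed into the exponents. Estimating the product \eqref{eq:B} gives the following statement.

\begin{corollary}[Number of heads]\label{cor}
Under Assumption~\ref{ass}, for all $1\le r\le d/2$ and $0<\eps\le\eps_0$, both $\log H_\std(\eps)$ and $\log H_\gen(\eps)$ are within universal constant factors of
\[
\begin{cases}
k\log\big(2d/\max\{r,k\}\big),&k\le d,\\
d\log(2k/d),&k\ge d.
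\end{cases}
\]
\end{corollary}

In this range, raising the rank changes the order of the exponent only after the rank exceeds $k$.

\subsection{Examples and comparison}\label{sec:examples}

\begin{example}[High dimension]
If $r\le d/2$ and $k\le\sqrt d$, the number of heads is
\[
(d/r)^{\Theta(\eps^{-2}\log N)}.
\]
\end{example}

For $N=2$, this raises the exponent $1/\eps$ of \cite[Section 4]{amsel} to the correct order $1/\eps^2$. It also shows that even heads of rank $d/2$ are needed in a number that grows as a power of $N$.

\begin{example}[Long contexts at constant accuracy]
Fix $\eps=\eps_0$, let the keys be independent and uniform, and let $d$ be large. For $r\le d/2$, the number of heads is $(d/r)^{\Theta(\log d)}$ when $N=d$, and $e^{\Theta(d)}$ when $N=\lfloor e^{d/16}\rfloor$. In the second case, $e^{c(d-r)}/32$ heads are necessary for every $r\le d-2$.
\end{example}

At constant accuracy, the lower bounds of \cite{amsel} are polynomial in $d$. Their exponential bounds require an error of order $1/d$ or smaller.

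\begin{example}[High accuracy and nearly full rank]
If $k\ge d^2$, then $k^{(d-r)/2}\le B(k)\le(1+k)^{d-r}$. The number of heads is then $k^{\Theta(d-r)}$ for every $r\le d-2$.
\end{example}

This settles the conjecture on weights. In \cite[Section 5]{amsel} there are two orthogonal keys of norm $d^2$, the query is standard Gaussian, and the target may add a fixed offset to the squared distance of each key. It is shown there that, for some offsets, error at most $1/20$ forces $H\max_h\|V_h\|\ge e^{c(d-r)}/(Cd^2)$. The conjecture is that the restriction on $\|V_h\|$ can be removed.

Take the offsets to be zero, rescale the keys, and condition on the norm of the query. These operations preserve type K, so error at most $1/20$ implies $H\ge H_\gen(1/(20d^4))$. For large $d$, Theorem~\ref{thm:lower} gives
\[
H\ge\tfrac1{32}\,d^{\,c(d-r)}\qquad\text{for all }r\le d-2,
\]
whatever the weights. For $r\ge d-1$ and large $d$, the conjectured bound is below one and holds trivially.

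\section{Exact error in high dimension}\label{sec:stair}

For a fixed context length, the unspecified constants in the exponent can be removed.

\subsection{A staircase for the optimal error}

Let $\hm:\R^N\to\R^N$ be the hardmax map, which returns the basis vector indexed by the largest coordinate. Define
\[
\tau_N(\ell)=\min_{\deg p\le\ell}\ \E_{z\sim\mathsf N(0,I_N)}\|\hm(z)-p(z)\|^2,
\]
where $p$ ranges over polynomial maps. Then $\tau_N(0)=1-1/N$, and $\tau_N(\ell)\to0$ as $\ell\to\infty$.

\begin{theorem}[Staircase]\label{thm:stair}
Fix $N\ge2$, an integer $\ell\ge0$, and $\delta\in(0,1/2)$. Let the keys be uniformly random orthonormal vectors, or independent and uniform. Along any sequence $(d,r,H)$ with $d/r\to\infty$:
\begin{itemize}
\item[(a)] if $(d/r)^{\ell+\delta}\le H\le(d/r)^{\ell+1-\delta}$, then $\cE_\gen(H)\to\tau_N(\ell)$;
\item[(b)] if $(d/r)^{\ell+1+\delta}\le H\le(d/r)^{\ell+2-\delta}$, then $\cE_\std(H)\to\tau_N(\ell)$.
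\end{itemize}
\end{theorem}

Appendix~\ref{app:stair} gives the proof. The limit in (a) is attained by softmax heads whose value matrices are multiples of $I_d$. The extra factor $d/r$ in (b) is thus exactly the price of low-rank values.

\subsection{Examples and comparison}

\begin{example}[The usual number of heads]
If $d/r$ is an integer and $H=d/r\to\infty$, then $\cE_\std(H)\to1-1/N$. The lower bound follows from (b) with $\ell=0$ and monotonicity in $H$. The limit is attained by returning the mean of the keys. It does not improve with as many as $(d/r)^{2-\delta}$ heads.
\end{example}

\begin{example}[Exact exponents]
Fix $\eps\in(0,1)$ different from all $\tau_N(\ell)$, and let $\ell_\eps=\min\{\ell:\tau_N(\ell)<\eps\}$. Then
\[
H_\gen(\eps)=(d/r)^{\ell_\eps+o(1)},\qquad H_\std(\eps)=(d/r)^{\ell_\eps+1+o(1)}.
\]
\end{example}

For two keys, the Hermite expansion of the sign function gives
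\[
\tau_2(\ell)=\frac1\pi\sum_{2j+1>\ell}\frac{\binom{2j}{j}}{4^j(2j+1)}\sim\sqrt{\frac{2}{\pi^3\ell}}.
\]
Hence $\ell_\eps\sim2/(\pi^3\eps^2)$ as $\eps\to0$. This is the exponent that \cite{amsel} placed between $1/(4\eps)$ and $2/\eps^2$ for $r=1$.

\subsection{Overview of techniques}\label{sec:overview}

Consider a Gaussian query $z$ and the full-rank head $F(z)=G(\beta z)$, which is close to $f_\star$ for large $\beta$. Let $P$ project onto a random set of fewer than $r$ coordinates, and fill the other coordinates with frozen Gaussian values $b$. The head $F(Pz+b)$ has query-key matrix $\beta P$, whose mean is a multiple of the identity. Averaging over $b$ keeps exactly those Hermite components of $F$ that involve only the selected coordinates. Inclusion-exclusion then recovers all components of degree at most $k$. When $k<r\le d/2$, this mixture has total weight $(Cd/r)^k$, and sampling from it proves Theorem~\ref{thm:upper}.

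When $k\ge r$, a head cannot read enough coordinates. We then approximate $F$ by heads multiplied by scalar functions of the query. Such gates are not part of the architecture, but they can be simulated at no cost in rank. Suppose that $\Gamma(t)$ is an even function built from heads whose queries are shifted by $\pm tu$, and that $\Gamma(\infty)=0$. Frullani's integral reads
\[
\int_0^\infty\big[\Gamma(a)-\Gamma(av)\big]\frac{da}a=\Gamma(0)\log|v|.
\]
If $v$ is affine in the query, the left side is a mixture of heads and the right side is a gated head. Shifted logarithms generate all smooth gates.

\section{Conclusion}

The number of low-rank heads needed for retrieval in one layer is governed by $B(\eps^{-2}\log N)$, a ratio of dimensions of polynomial spaces. Suitably biased random heads attain it. For $r>d/2$, the bounds match only up to an additional factor polynomial in $k$, and the lower bound excludes $r=d-1$. The constructions use the query bias in \eqref{eq:head}, and we have not shown that it can be dropped. Our results concern one layer and do not address the separate conjecture of \cite{amsel} about deep transformers.

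\appendix

\section{Technical tools}

Throughout the appendix, $y$ is uniform on $\Sp$ and $z\sim\mathsf N(0,I_d)$. Let $\cK$ be the Hilbert space of square-integrable $\R^d$-valued functions of $X$. We regard a function of $(X,y)$ or $(X,z)$ as a $\cK$-valued function of the query. We write $\|\cdot\|_{L^2}$ for the norm over both arguments.

\subsection{Basics on Hermite polynomials}

Let $\mathsf h_\alpha$, $\alpha\in\mathbb N^d$, be the orthonormal Hermite basis, and write $F=\sum_\alpha\hat F_\alpha\mathsf h_\alpha$. For $J\subseteq[d]$, put $|\alpha_J|=\sum_{i\in J}\alpha_i$. The Ornstein--Uhlenbeck operator with correlation $\rho$ on the coordinates $J$ multiplies $\mathsf h_\alpha$ by $\rho^{|\alpha_J|}$.

Suppose that $J$ is partitioned into blocks. For a set $T$ of blocks, let $\mathsf E_T$ integrate out the blocks not in $T$, leaving the coordinates outside $J$ untouched. By inclusion-exclusion,
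\begin{equation}\label{eq:ES}
\mathsf P_n=\sum_{|S|\le n}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}\mathsf E_T
\end{equation}
is the orthogonal projection onto the span of those $\mathsf h_\alpha$ whose support meets at most $n$ blocks.

The Jacobian of $G$ is the covariance matrix of a distribution on unit vectors. It is therefore positive semidefinite, and $G$ is $1$-Lipschitz. Put $F_\beta(z)=G(\beta z)$ and $F_\infty=f_\star$.

\begin{lemma}\label{lem:decay}
For every distribution of unit keys, $\beta\in(0,\infty]$ and $t>0$, the function $F=F_\beta$ satisfies
\[
\|F-f_\star\|_{L^2}^2\le\frac{2N^2}\beta,\qquad
\sum_\alpha\|\hat F_\alpha\|_\cK^2\min\Big\{1,\frac{|\alpha|}t\Big\}\le4\sqrt{\frac{\log N}t}.
\]
\end{lemma}

\begin{proof}
Fix $X$ and $\beta<\infty$. Comparing each softmax weight with the largest one gives
\begin{equation}\label{eq:softhard}
\|G(\beta z)-f_\star(X,z)\|\le\sum_{i,j}\|x_i-x_j\|\,e^{-\beta|\ip{z}{x_i-x_j}|}.
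\end{equation}
Each term has expectation at most $1/\beta$, and the left side is at most $2$. This proves the first claim.

Let $z'$ be an independent copy of $z$, and put $z_\theta=z\cos\theta+z'\sin\theta$. For each $\theta$, the pair $(z_\theta,\partial_\theta z_\theta)$ has the law of $(z,z')$. Since $DF$ is positive semidefinite, Gaussian integration by parts gives
\[
\E\|F(z_\theta)-F(z)\|\le\theta\,\E\|DF(z)\|_{\rm Fr}\le\theta\,\E\operatorname{tr}DF(z)
=\theta\,\E\ip{F(z)}z\le\theta\,\E\max_i\ip{x_i}z\le\theta\sqrt{2\log N}.
\]
Choose $\theta\in(0,\pi/2)$ with $\cos\theta=e^{-1/t}$. Then $\theta\le\sqrt{2/t}$, because $\cos\theta\le e^{-\theta^2/2}$. Hence
\[
2\sum_\alpha\|\hat F_\alpha\|^2(1-e^{-|\alpha|/t})=\E\|F(z_\theta)-F(z)\|^2\le4\sqrt{(\log N)/t}.
\]
Use $2(1-e^{-x})\ge\min\{1,x\}$ and average over $X$. The case $\beta=\infty$ follows by taking limits in $L^2$.
\end{proof}

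\subsection{Basics on spherical harmonics}

We use the following standard facts; see \cite{daixu}. Let $\cH_\ell$ be the space of homogeneous harmonic polynomials of degree $\ell$, with the inner product of $L^2(\Sp)$, and let $\Pi_\ell$ be the projection onto it. Put
\[
D_r(\ell)=\binom{r+\ell-1}{\ell}=\prod_{i=1}^{r-1}\Big(1+\frac\ell i\Big)\quad(\ell\ge0),\qquad D_r(\ell)=0\quad(\ell<0).
\]
\begin{itemize}
\item The dimension of $\cH_\ell$ is $n_\ell=D_{d-1}(\ell)+D_{d-1}(\ell-1)$. A symmetric operator on $\cH_\ell$ that commutes with $O(d)$ is a multiple of the identity.
\item The kernel of $\Pi_\ell$ is $n_\ell P_\ell(\ip y{y'})$. Here $P_\ell$ is a polynomial of degree $\ell$ that satisfies, on $[-1,1]$,
\[
|P_\ell|\le P_\ell(1)=1,\qquad|P_\ell'|\le\frac{\ell(\ell+d-2)}{d-1}\le2\ell(1+\ell/d).
\]
\item If the joint law of two unit vectors $(y,y')$ is invariant under $O(d)$, then
\begin{equation}\label{eq:funk}
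\E\|F(y)-F(y')\|^2=2\sum_\ell\|\Pi_\ell F\|_{L^2}^2\,\E\big[1-P_\ell(\ip y{y'})\big].
\end{equation}
\item The coordinate $y_1$ has density at most $\sqrt d$, and $\Pr(y_1>t)\le e^{-dt^2/2}$ for $t\ge0$.
\end{itemize}

Write $e_\ell=\|\Pi_\ell f_\star\|_{L^2}^2$ and $\tail(L)=\sum_{\ell\ge L}e_\ell$. The Hermite truncation of $f_\star$ to degree below $j$ restricts to a polynomial of degree below $j$ on every centered sphere. Conditioning on $\|z\|$ and applying Lemma~\ref{lem:decay} gives
\begin{equation}\label{eq:tailupper}
\tail(j)\le\sum_{|\alpha|\ge j}\|(\hat f_\star)_\alpha\|_\cK^2\le4\sqrt{(\log N)/j}\qquad(j=1,2,\dots).
\end{equation}

\subsection{Basics on random features}

An \emph{atom} is a function $G(Wy+b)$ with $W\in\R^{d\times d}$, $b\in\R^d$ and $\rank[W,b]\le r$. A scalar multiple of an atom is a generalized head. Splitting its output coordinates shows that it is also a sum of $\lceil d/r\rceil$ standard heads. A \emph{mixture} is an integral of atoms against a finite signed measure. Its \emph{mass} is the total variation of that measure.

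\begin{lemma}\label{lem:sample}
A mixture of mass $A$ is within squared $L^2$ distance $A^2/H$ of a linear combination of $H$ atoms.
\end{lemma}

\begin{proof}
Draw $H$ independent atoms from the normalized variation measure, and give each the coefficient $\pm A/H$ with the sign of the measure. The sum is unbiased. Atoms are bounded by $1$, so its expected squared error is at most $A^2/H$.
\end{proof}

We pass from Gaussian to spherical queries by \emph{fixing the radius}. Suppose that $g(X,z)$ approximates $f_\star$ with squared error $\eps'$. Conditioning on $\|z\|$ gives a radius $\varrho$ for which $g(X,\varrho y)$ has squared error at most $\eps'$. Since $\Pr(\|z\|^2\le2d)\ge1/2$, there is also a radius $\varrho\le\sqrt{2d}$ with squared error at most $2\eps'$. Rescaling the query maps atoms to atoms.

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

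The proof rests on two lemmas, which are proved in Appendix~\ref{app:lowerlemmas}.

\begin{lemma}[Dimension count]\label{lem:rank}
Let the law of $X$ be invariant under $O(d)$, and let $1\le r\le d-2$. Then
\[
\cE_\gen(H)\ge\sum_{\ell\ge1}e_\ell\Big(1-\frac{H\mathsf R_\ell}{n_\ell}\Big)_+,\qquad
\mathsf R_\ell=\Big(2+\frac{\ell\min\{2r,d-r\}}{r+\ell-1}\Big)D_r(\ell).
\]
Moreover, $\mathsf R_\ell/n_\ell\le16B(\ell)^{-1/4}$ for all $\ell\ge1$.
\end{lemma}

\begin{lemma}[Energy at high degree]\label{lem:tail}
There are universal constants $0<c_1\le1\le C_1$ such that, under Assumption~\ref{ass}, for all $L>0$ and $0<\eta\le(\log N)^{-1/2}$,
\[
\tail(L)\ge\eta\sqrt{\log N}\,\Big(c_1-C_1\eta(1+L/d)\sqrt L\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\eps\le c_1/8$ and $\eta=8/(c_1\sqrt k)$. Choose $L>0$ with $C_1\eta(1+L/d)\sqrt L=c_1/2$. Equivalently, $L(1+L/d)^2=c_2k$, where $c_2=(c_1^2/(16C_1))^2\le1$. Lemma~\ref{lem:tail} gives $\tail(L)\ge4\eps$. By Lemma~\ref{lem:rank} and the monotonicity of $B$, every $H\le B(L)^{1/4}/32$ has $\cE_\gen(H)\ge2\eps$. Finally, for $i\le d$,
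\[
1+c_2k/i=1+(L/i)(1+L/d)^2\le(1+L/i)^3.
\]
Thus $B(L)\ge B(c_2k)^{1/3}\ge B(k)^{c_2/3}$, and the theorem holds with $c=c_2/12$.
\end{proof}

\subsubsection{Proof of auxiliary lemmas}\label{app:lowerlemmas}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
\textbf{Step 1. Reduction to a rank bound.}
Fix $\ell\ge1$. For a function $g(X,y)$, define $A_g:\cH_\ell\to\cK$ by $A_gY=\E_y[g(\cdot,y)Y(y)]$, and write $A_\star=A_{f_\star}$. Then
\[
\|\Pi_\ell(f_\star-g)\|_{L^2}^2=\|A_\star-A_g\|_{\rm HS}^2.
\]
Since $f_\star(RX,Ry)=Rf_\star(X,y)$, the operator $A_\star^*A_\star$ commutes with $O(d)$, so it equals $(e_\ell/n_\ell)I$. If $Y$ is a unit vector in the kernel of $A_\star^*A_g$, then $A_\star Y\perp A_gY$, and hence $\|(A_\star-A_g)Y\|^2\ge e_\ell/n_\ell$. Summing over an orthonormal basis of the kernel gives
\[
\|\Pi_\ell(f_\star-g)\|_{L^2}^2\ge e_\ell\big(1-\rank(A_\star^*A_g)/n_\ell\big).
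\]
Rank is subadditive, so it suffices to prove $\rank(A_\star^*A_g)\le\mathsf R_\ell$ for a single head $g$.

\textbf{Step 2. Harmonics attached to a subspace.}
Let $U$ be an $r$-dimensional subspace containing the columns of $K$ or $Q$, according to the type of the head. Write points of $\R^d$ as $(a,w)\in U\oplus U^\perp$. For a nonzero homogeneous harmonic polynomial $p(w)$ of degree $j$, let $\cH_\ell[p]$ consist of the elements of $\cH_\ell$ of the form $p(w)\sum_{i\ge0}c_i(a)\|w\|^{2i}$. Such a polynomial is harmonic exactly when
\[
\Delta c_{i-1}+2i(2i+2j+d-r-2)c_i=0\qquad(i\ge1).
\]
It is therefore determined by $c_0$, which is homogeneous of degree $\ell-j$ in $r$ variables. Thus $\dim\cH_\ell[p]\le D_r(\ell-j)$. Set $\cH_\ell[0]=\{0\}$.

A head of type Q is invariant under the action of $O(U^\perp)$ on $y$. Hence $\Pi_\ell g(X,\cdot)$ has entries in $\cH_\ell[1]$, and $\rank A_g\le D_r(\ell)\le\mathsf R_\ell$.

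\textbf{Step 3. Heads of type K.}
Here $A_gY=VX\phi_Y(K^\top X)$ for a bounded function $\phi_Y$. Therefore
\[
A_\star^*A_gY=\ip V{M(\cdot)}_{\rm Fr},\qquad M=\Pi_\ell\,\E_X\big[f_\star(X,\cdot)\,(X\phi_Y(K^\top X))^\top\big].
\]
The matrix $M$ has entries in $\cH_\ell$. For $R\in O(U^\perp)$, replacing $X$ by $RX$ leaves $K^\top X$ unchanged and shows that $M(Ry)=RM(y)R^\top$.

By the first fundamental theorem for the orthogonal group \cite{weyl}, the equivariant polynomial maps from $w$ to scalars, vectors and matrices are generated, over polynomials in $\|w\|^2$, by $1$, by $w$, and by $I$ and $ww^\top$, respectively. So the blocks of $M$ have the following forms, where each coefficient is a polynomial in $a$ and $\|w\|^2$.
\begin{itemize}
\item The entries of the $U\times U$ block are invariant.
\item Each of the $r$ rows of the $U\times U^\perp$ block, and each of the $r$ columns of the $U^\perp\times U$ block, is a multiple of $w$.
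\item The $U^\perp\times U^\perp$ block is a multiple of $I$ plus a multiple of $ww^\top-\|w\|^2I/(d-r)$. Taking the trace shows that both summands have harmonic entries.
\end{itemize}
Pairing with $V$ gives
\[
\ip VM_{\rm Fr}\in\cH_\ell[1]+\sum_{t=1}^{2r}\cH_\ell[p_t]+\cH_\ell[p'].
\]
The linear forms $p_t$ and the harmonic quadratic form $p'$ depend on $V$ and $U$, but not on $Y$. By the second item, the middle sum may also be replaced by $\sum_{t=1}^{d-r}\cH_\ell[w_t]$. With $\mu=\min\{2r,d-r\}$, it follows that
\[
\rank(A_\star^*A_g)\le D_r(\ell)+\mu D_r(\ell-1)+D_r(\ell-2)\le\mathsf R_\ell.
\]

\textbf{Step 4. Comparison with $B$.}
We have $n_\ell/D_r(\ell)\ge\prod_{i=r}^{d-2}(1+\ell/i)$. This nonempty product is at least $\prod_{i=r+1}^{d-1}(1+\ell/i)$ and at least $1+\ell/d$, so it is at least $B(\ell)^{1/2}$. The first $\mu$ factors of $B(\ell)$ give
\[
\log B(\ell)\ge\frac{\mu\ell}{3r+\ell}\ge\frac{\mu\ell}{4(r+\ell-1)}.
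\]
Hence $\mathsf R_\ell/D_r(\ell)\le2+4\log B(\ell)\le16B(\ell)^{1/4}$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
\textbf{Step 1. Near ties are frequent.}
Fix keys with pairwise distances at least $1$. Let $h=\max_i\ip{x_i}z$ and $\bar h=\E h$. Sudakov's inequality \cite{vershynin} gives $\bar h\ge c\sqrt{\log N}$, and the Gaussian Poincar\'e inequality gives $\operatorname{Var}h\le1$.

For a given $i$, write $z=tx_i+z^\perp$ with $z^\perp\perp x_i$. For $j\ne i$,
\[
\ip{x_i-x_j}z=t(1-\ip{x_i}{x_j})-\ip{x_j}{z^\perp}
\]
is increasing in $t$, with slope in $[1/2,2]$. So key $i$ wins exactly when $t$ exceeds a threshold $t_i(z^\perp)$, at which some other key ties with it. Its lead over the runner-up is then at most $2(t-t_i)$.

Condition on the winning index $i$ and on the corresponding $z^\perp$. Then $h=t$ is a standard Gaussian conditioned to exceed $t_i$. Its conditional mean $\lambda$ equals the Gaussian hazard rate at $t_i$. The hazard rate is increasing, so $t-t_i\le\eta$ has conditional probability at least $1-e^{-\eta\lambda}$.

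Now $\E\lambda=\bar h$ and $\E\lambda^2\le\E h^2\le\bar h^2+1\le C\bar h^2$. By the Paley--Zygmund inequality, $\Pr(\lambda\ge\bar h/2)\ge c$. Hence the lead of the winner is at most $2\eta$ with probability at least $c\eta\sqrt{\log N}$.

\textbf{Step 2. Noise changes the winner.}
Let $z'=z+\eta\xi$, with $\xi$ an independent standard Gaussian vector. If the lead is at most $2\eta$, the runner-up overtakes the winner at $z'$ with probability at least $\Pr(\mathsf N(0,1)>2)$. In that case $f_\star$ moves by at least $1$. Let $y,y'$ be the directions of $z,z'$. Averaging over $X$ under Assumption~\ref{ass} gives
\[
\E\|f_\star(X,y)-f_\star(X,y')\|^2\ge c\eta\sqrt{\log N}.
\]

\textbf{Step 3. The contribution of low degrees.}
Since $\|y-y'\|\le2\eta\|\xi\|/\|z\|$, we have $\E[1-\ip y{y'}]\le2\eta^2d/(d-2)\le6\eta^2$. By \eqref{eq:funk} and the bounds on $P_\ell$,
\[
c\eta\sqrt{\log N}\le4\,\tail(L)+24\eta^2(1+L/d)\sum_{\ell<L}\ell e_\ell.
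\]
By \eqref{eq:tailupper}, $\sum_{\ell<L}\ell e_\ell\le\sum_{1\le j<L}\tail(j)\le8\sqrt{L\log N}$. Rearranging proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The next lemma simulates a gate without increasing the rank. It is proved in Appendix~\ref{app:gate}.

\begin{lemma}[Gating]\label{lem:gate}
Let the law of $X$ be invariant under $O(d)$. Let $q(y)=Wy+b$ satisfy $\rank[W,b]\le r$ and $\|q\|\le\Lambda$ on $\Sp$. Let $\gamma:\R^d\to\R$ be affine, $\psi\in C^2[-1,1]$ and $\eta\in(0,1)$. There is a mixture $g$ of mass at most
\[
C\|\psi\|_{C^2}\log\big(Nd(1+\Lambda)/\eta\big)
\]
such that, for every $y\in\Sp$ with $|\gamma(y)|\le1$,
\[
\big\|g(\cdot,y)-\psi(\gamma(y))\,[G(q(y))-G(0)]\big\|_\cK\le\eta\|\psi\|_{C^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call a quantity $\Poly$ if it is at most $(kB(k))^C$. Since $k>2$, this includes all constants, as well as $1/\eps$, $\log N$ and $\lceil d/r\rceil\le4B(1)$. By Lemma~\ref{lem:sample}, it suffices to find a mixture of mass $\Poly$ with squared error $C\eps$. Replacing $\eps$ by $\eps/C$ afterwards changes only the universal exponent.

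We may assume that the law of $X$ is invariant. Indeed, suppose that a layer $g$ has small error for the keys $RX$, with $R$ Haar distributed on $O(d)$. Then, for some fixed $R$, the standard layer $R^\top g(RX,Ry)$ has no larger error for $X$.

Let $\beta=N^2/\eps$ and $F=F_\beta$, so that $\|F-f_\star\|_{L^2}^2\le2\eps$.

\textbf{Step 1. Choice of coordinates.}
Set
\[
m=\min\{d,2(d-r+1)\},\quad J=[m],\quad s=r-1-(d-m),\quad k'=\lceil km/d\rceil,\quad n=\min\{k',m\}.
\]
The $d-m$ coordinates outside $J$ are left untouched, and $s$ is the rank that remains for $J$ after one dimension is reserved for the bias. If $m=d$, then $0\le s=r-1\le m/2$. Otherwise $s=m/2$.

Since $m\le4(d-r)$, we have $(1+k/d)^m\le B(k)^4$. It follows that
\begin{equation}\label{eq:n}
n\le1+m\min\{1,k/d\}\le1+6\log B(k),\qquad(k'/n)^n\le B(k)^4.
\end{equation}
In particular, $C^n$ is $\Poly$.

By invariance, $\|\hat F_\alpha\|_\cK$ does not change when the entries of $\alpha$ are permuted. The average of $|\alpha_J|$ over permutations is $|\alpha|m/d$. Jensen's inequality and Lemma~\ref{lem:decay} therefore give
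\begin{equation}\label{eq:Jtail}
\sum_\alpha\|\hat F_\alpha\|_\cK^2\min\{1,|\alpha_J|/k'\}\le\sum_\alpha\|\hat F_\alpha\|_\cK^2\min\{1,|\alpha|/k\}\le4\eps.
\end{equation}

\textbf{Step 2. Heads that read few blocks.}
Let $b_0=\max\{1,\lfloor s/n\rfloor\}$, and partition $J$ into $\nu=\lceil m/b_0\rceil$ blocks of size at most $b_0$. Since $b_0\ge(s+n)/(3n)$, we have $n\le\nu\le6mn/(s+n)$. The number of terms in \eqref{eq:ES} is
\[
A_1=\sum_{j\le n}2^j\binom\nu j\le\Big(\frac{2e\nu}n\Big)^n\le\Big(\frac{12em}{s+n}\Big)^n.
\]
If $m<d$, this is at most $(24e)^n$. If $m=d$, then $s+n\ge(r+n)/2$, so it is at most $(24e)^nB(n)$, with $n\le2k$. In both cases $A_1$ is $\Poly$.

If $|\alpha_J|\le k'$, then $\alpha$ meets at most $n$ blocks. Thus \eqref{eq:Jtail} gives $\|F-\mathsf P_nF\|_{L^2}^2\le4\eps$.

Suppose that $n\le s$. Each term $\mathsf E_TF$ is an average over $b$ of functions $G(\beta(Pz+b))$, where $P$ is a coordinate projection of rank at most $d-m+nb_0\le r-1$. These functions are atoms. So $\mathsf P_nF$ is a mixture of mass at most $A_1$, and fixing the radius completes this case.

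From now on let $n>s$, so that the blocks are single coordinates. In this case $d$ is $\Poly$. Indeed, if $m=d$, then $r\le n\le2k$ and $d+1=(r+1)B(1)$. If $m<d$, then $k'$ exceeds the integer $m/2$, so $k>d/2$.

\textbf{Step 3. Replacing the remaining coordinates by gates.}
Let $\mathsf U$ be the Ornstein--Uhlenbeck operator on $J$ with correlation $e^{-1/k'}$. Define
\[
p(t)=\Pr\big(\mathrm{Bin}(2n,t)\ge n\big)=\sum_{a=n}^{2n}p_at^a.
\]
Expanding the binomial probabilities gives $\sum_a|p_a|\le9^n$. Markov's inequality gives $0\le1-p(t)\le\min\{1,2(1-t)\}$ on $[0,1]$.

Put $F_0=F-G(0)$, which is bounded by $2$. The operator $p(\mathsf U)\mathsf P_n$ is diagonal in the Hermite basis. Its eigenvalue at $\alpha$ lies in $[0,1]$ and is within $2|\alpha_J|/k'$ of $1$. By \eqref{eq:Jtail},
\[
\|F_0-p(\mathsf U)\mathsf P_nF_0\|_{L^2}^2\le8\eps.
\]
The function $p(\mathsf U)\mathsf P_nF_0$ is a linear combination, with total absolute coefficient at most $A_2=9^nA_1$, of terms
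\begin{equation}\label{eq:mehler}
\mathsf U^a\mathsf E_TF_0(z)=\E_b\int_{\R^T}F_0(z_{J^c},w,b)\,\varphi_\sigma(w-\rho z_T)\,dw.
\end{equation}
Here $|T|\le n\le a$, the vector $b$ is standard Gaussian on $J\setminus T$, and $\varphi_\sigma$ is the density of $\mathsf N(0,\sigma^2I_T)$. The parameters are $\rho=e^{-a/k'}$ and $\sigma^2=1-\rho^2\ge n/(2k')$. For $T=\emptyset$ there is no integral over $w$.

Restrict the integral to $\|w\|\le R_0$, where $e^{R_0^2/4}=2^nA_2^2/\eps$. After averaging over $z$, the vector $w$ is standard Gaussian, so $\Pr(\|w\|>R_0)\le2^{n/2}e^{-R_0^2/4}\le\eps/A_2^2$. By Jensen's inequality, the restriction changes the whole combination by at most $2\sqrt\eps$ in $L^2$.

Next substitute
\[
\varphi_\sigma(v)=(2\pi\sigma^2)^{-|T|/2}\,\E_{\xi\sim\mathsf N(0,I_T)}\cos(\ip\xi v/\sigma)
\]
into \eqref{eq:mehler}. The ball $\|w\|\le R_0$ has Gaussian measure at most one, so its volume is at most $(2\pi)^{|T|/2}e^{R_0^2/2}$. We obtain an integral of the gated terms
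\begin{equation}\label{eq:gated}
\cos\big(\ip\xi{w-\rho z_T}/\sigma\big)\,\big[G(\beta(z_{J^c},w,b))-G(0)\big]
\end{equation}
against a measure of total variation at most $A_3=A_2(2k'/n)^{n/2}e^{R_0^2/2}$. By \eqref{eq:n}, $A_3$ is $\Poly$. Finally, discard the terms with $\|b\|^2+\|\xi\|^2>dA_3/\sqrt\eps$. By Markov's inequality, this changes the integral by at most $2\sqrt\eps$ uniformly.

\textbf{Step 4. Removing the gates.}
Add back the atom $G(0)$, and fix a radius $\varrho\le\sqrt{2d}$. The result approximates $f_\star$ on the sphere with squared error $C\eps$.

Each term \eqref{eq:gated} now has the form treated in Lemma~\ref{lem:gate}. Its affine query map has rank at most $d-m+1\le r$, and its norm is at most $\Lambda=\beta\cdot\Poly$. We may take $\gamma(y)=\ip vy$ for a unit vector $v$, and $\psi$ a shifted cosine whose frequency is $\Poly$. Thus $\log(1+\Lambda)$ and $\|\psi\|_{C^2}$ are $\Poly$.

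Apply the lemma with $\eta=1/\Poly$ small enough that each term has error at most $\sqrt\eps/A_3$. Integrating gives a mixture of mass $\Poly$ with squared error $C\eps$, as required.
\end{proof}

\subsubsection{Proof of the auxiliary lemma}\label{app:gate}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
Choose an $r$-dimensional subspace $U$ containing the columns of $[W,b]$, and a unit vector $u\in U$. For fixed $y$, write $q=q(y)$ and define the even function
\[
\Gamma(t)=\tfrac12\big[G(q+tu)-G(tu)\big]+\tfrac12\big[G(q-tu)-G(-tu)\big].
\]
Then $\Gamma(0)=G(q)-G(0)$. If $t$ is replaced by an affine function of $y$, all four queries remain in $U$, so $\Gamma$ becomes a mixture of mass at most $2$.

\textbf{Step 1. Behavior at zero and at infinity.}
Since $G$ is bounded by $1$ and is $1$-Lipschitz, $\|\Gamma(t)-\Gamma(0)\|_\cK\le\min\{4,2t\}\le4t^{1/4}$ for $t>0$.

Let $\zeta$ be the minimum of $|\ip u{x_i-x_j}|/\|x_i-x_j\|$ over pairs with $x_i\ne x_j$, and put $\zeta=1$ if there is no such pair. By invariance and the density bound for a spherical coordinate, $\E\zeta^{-1/2}\le CN^2d^{1/4}$.

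Suppose that $t\zeta\ge2\Lambda$. A key at distance $\kappa$ from $f_\star(X,u)$ has softmax weight at most $e^{-\kappa t\zeta/2}$ at both queries $q+tu$ and $tu$. Also $\kappa e^{-\kappa t\zeta/2}\le1/(t\zeta)$. Hence both outputs are within $N/(t\zeta)$ of $f_\star(X,u)$. The same argument applies to $-u$. Together with the trivial bound when $t\zeta<2\Lambda$, this gives
\[
\|\Gamma(t)\|\le\min\{2,\,4(N+\Lambda)/(t\zeta)\}\qquad(t>0).
\]
Consequently $\|\Gamma(t)\|_\cK\le Mt^{-1/4}$, with $M=CNd(N+\Lambda)$.

\textbf{Step 2. A logarithmic gate.}
For $A>1$ and $v\ne0$, a change of variables gives
\[
I(v):=\int_{1/A}^A\big[\Gamma(a)-\Gamma(av)\big]\frac{da}a=\int_1^{|v|}\big[\Gamma(t/A)-\Gamma(tA)\big]\frac{dt}t.
\]
By Step 1,
\begin{equation}\label{eq:log}
\big\|I(v)-\Gamma(0)\log|v|\big\|_\cK\le CMA^{-1/4}|v|^{-1/4}\qquad(0<|v|\le2).
\end{equation}

\textbf{Step 3. A general gate.}
Expand $\psi=\sum_{j\ge0}a_jT_j$ in Chebyshev polynomials. Parseval's identity for $(\psi\circ\cos)''$ and the Cauchy--Schwarz inequality give $|a_0|+\sum_jj|a_j|\le C\|\psi\|_{C^2}$. We use the classical identity \cite{mason}
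\[
\int_{-1}^1\log|t-x|\,\frac{T_j(x)\,dx}{\pi\sqrt{1-x^2}}=-\frac{T_j(t)}j\qquad(j\ge1,\ |t|\le1).
\]
It shows that $\psi(t)=a_0+\int_{-1}^1\log|t-x|\,\omega(x)\,dx$ on $[-1,1]$, where
\[
\omega(x)=-\frac{\sum_{j\ge1}ja_jT_j(x)}{\pi\sqrt{1-x^2}},\qquad|\omega(x)|\le\frac{C\|\psi\|_{C^2}}{\sqrt{1-x^2}}.
\]
Define
\[
g(\cdot,y)=a_0\Gamma(0)+\int_{-1}^1I(\gamma(y)-x)\,\omega(x)\,dx.
\]
This is a mixture of mass at most $C\|\psi\|_{C^2}(1+\log A)$. H\"older's inequality with exponents $3$ and $3/2$ bounds $\int_{-1}^1|t-x|^{-1/4}(1-x^2)^{-1/2}dx$ uniformly in $|t|\le1$. By \eqref{eq:log}, the error is therefore at most $CMA^{-1/4}\|\psi\|_{C^2}$ whenever $|\gamma(y)|\le1$. Take $A=(CM/\eta)^4$.
\end{proof}

\section{Proofs for Section~\ref{sec:stair}}\label{app:stair}

In this section, implied constants may depend on $N$, $\delta$ and the fixed degrees under consideration.

\subsection{An auxiliary result for the proof of Theorem~\ref{thm:stair}}

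\begin{lemma}\label{lem:limit}
In the setting of Theorem~\ref{thm:stair}, for each fixed $\ell$, both $\sum_{|\alpha|>\ell}\|(\hat f_\star)_\alpha\|_\cK^2$ and $\tail(\ell+1)$ converge to $\tau_N(\ell)$.
\end{lemma}

\begin{proof}
Write $X=US$, where $U^\top U=I_N$ and $S=(X^\top X)^{1/2}$. Then $S\to I_N$ in probability, and $U^\top z$ is standard Gaussian and independent of $X$. The map $\hm$ is continuous almost everywhere, so $f_\star=US\,\hm(SU^\top z)$ is within $o(1)$ of $U\hm(U^\top z)$ in $L^2$. The latter function has Hermite tail exactly $\tau_N(\ell)$. This proves the first limit.

The spherical tail is at most the Hermite tail, by \eqref{eq:tailupper}. For the converse, regard $f_j=\Pi_jf_\star$ as a homogeneous polynomial in the query. Since $\E[((\|z\|/\sqrt d)^j-1)^2]\to0$, the polynomial $\sum_{j\le\ell}f_j(z/\sqrt d)$ is within $o(1)$ of $\sum_{j\le\ell}f_j(z/\|z\|)$ in $L^2$. So the Hermite tail is at most $\tail(\ell+1)+o(1)$.
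\end{proof}

\subsection{Proof of Theorem~\ref{thm:stair}}

\begin{proof}
\textbf{Step 1. Lower bound in (a).}
For fixed $j$, we have $\mathsf R_j\le(2+2j)r^j$ and $n_j=\Theta(d^j)$. Thus $H\mathsf R_j/n_j\to0$ for each fixed $j>\ell$. Lemmas~\ref{lem:rank} and~\ref{lem:limit} give $\liminf\cE_\gen(H)\ge\tau_N(\ell)-\tau_N(L)$ for every integer $L>\ell$. Let $L\to\infty$.

\textbf{Step 2. Lower bound in (b).}
Fix $j>\ell$. The output of a standard head lies in the column space of its matrix $O$, and it depends on the query only through $Q^\top y$. By Step 2 of the proof of Lemma~\ref{lem:rank}, for a standard layer $g$ the function $\Pi_jg(X,\cdot)$ lies in a subspace $\mathcal V\subseteq\R^d\otimes\cH_j$ that does not depend on $X$. Its dimension is at most $HrD_r(j)=o(n_{j+1})$.

Let $h(y)=\max_i\ip{x_i}y$ and $h_i=\Pi_ih$. On the sphere, $f_\star=\nabla_{\mathbb S}h+hy$ and $\nabla_{\mathbb S}h_i=\nabla h_i-ih_iy$. Since $h$ is Lipschitz, its harmonic expansion converges in the Sobolev space $H^1$, and
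\[
f_\star=\sum_i\big[\nabla h_i+(1-i)h_iy\big].
\]
The entries of $\nabla h_i$ lie in $\cH_{i-1}$, and on the sphere those of $h_iy$ lie in $\cH_{i-1}\oplus\cH_{i+1}$. Since $\E h^2\le N/d$, we conclude that $\|\Pi_jf_\star-\nabla h_{j+1}\|_{L^2}=O(d^{-1/2})$.

The random element $h_{j+1}\in\cH_{j+1}$ has an invariant law, so its second-moment operator is a multiple of the identity. The map $\nabla:\cH_{j+1}\to\R^d\otimes\cH_j$ is equivariant, so it is a multiple of an isometry. Projection onto $\mathcal V$ therefore retains at most a fraction $\dim\mathcal V/n_{j+1}=o(1)$ of the expected squared norm of $\nabla h_{j+1}$. Thus $\|\Pi_j(f_\star-g)\|_{L^2}^2\ge e_j-o(1)$, uniformly in $g$. Sum over $\ell<j\le L$ and conclude as in Step 1.

For the upper bounds, it suffices to show that, for every $\delta>0$, a combination of at most $(d/r)^{\ell+\delta}$ atoms has squared error at most $\tau_N(\ell)+o(1)$. This gives (a). It also gives (b), on using $\delta/2$ and splitting each atom into $\lceil d/r\rceil$ standard heads. For $\ell=0$, the atom $G(0)$ has error tending to $1-1/N$. Let $\ell\ge1$. By passing to subsequences, we may treat $r>\ell$ and $r\le\ell$ separately.

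\textbf{Step 3. Upper bound when $r>\ell$.}
Fix $\beta<\infty$ and let $F=F_\beta$. Partition $[d]$ into $O(d/r)$ blocks of size at most $\lfloor(r-1)/\ell\rfloor$. For a set $S$ of at most $\ell$ blocks and an independent vector $b\sim\mathsf N(0,I_d)$, put
\[
\Delta_SF(z,b)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}F(z_T,b_{T^c}).
\]
For fixed $b$, this is a combination of at most $2^\ell$ atoms. By \eqref{eq:ES}, $\sum_{|S|\le\ell}\E_b\Delta_SF=\mathsf P_\ell F$.

Applied to $\mathsf h_\alpha$, the operation $\Delta_S$ replaces the factor of each block in $S$ by its value at $z$ minus its value at $b$, and evaluates the other factors at $b$. The result vanishes unless $\alpha$ meets every block of $S$. The nonzero results are orthogonal, with squared norm $2^{|S|}$. Hence
\[
\sum_{|S|\le\ell}\E\|\Delta_SF\|^2\le\sum_\alpha(1+2|\alpha|)^\ell\|\hat F_\alpha\|_\cK^2\le C_\ell\sum_{j\le\ell}\E\|\nabla^jF\|_{\rm Fr}^2\le C_{N,\beta,\ell}.
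\]
The last inequality holds because softmax on $\R^N$ has bounded derivatives and $\|X\|_{\rm op}\le\sqrt N$.

Replace each $\E_b$ by an average over $M=\lfloor(d/r)^{\delta/2}\rfloor$ samples, drawn independently for each $S$. This uses $O(M(d/r)^\ell)$ atoms, and its expected squared distance from $\mathsf P_\ell F$ is at most $C_{N,\beta,\ell}/M=o(1)$. The range of $\mathsf P_\ell$ contains all polynomials of degree at most $\ell$. Lemmas~\ref{lem:decay} and~\ref{lem:limit} therefore give
\[
\|f_\star-\mathsf P_\ell F\|_{L^2}\le\sqrt{\tau_N(\ell)}+\sqrt{2N^2/\beta}+o(1).
\]
Fix good samples, fix the radius, let $d/r\to\infty$, and then let $\beta\to\infty$.

\textbf{Step 4. Upper bound when $r\le\ell$.}
Now $d/r=\Theta(d)$, and we work on the sphere. By \eqref{eq:softhard} and the density bound, $\tilde f(y)=G(dy)$ is within $o(1)$ of $f_\star$ in $L^2$. With $Z=\sum_{j\le\ell}n_jP_j$ and $u$ uniform on $\Sp$,
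\[
\sum_{j\le\ell}\Pi_j\tilde f(y)=G(0)+\E_u\big[Z(\ip uy)\,(G(du)-G(0))\big].
\]
By Lemma~\ref{lem:limit}, this function has squared error $\tau_N(\ell)+o(1)$.

We have $\E Z(\ip uy)^2=\sum_{j\le\ell}n_j=O(d^\ell)$. The moments of $\sqrt d\ip uy$ converge to Gaussian moments, whose moment matrices are positive definite. Hence the polynomial $t\mapsto Z(t/\sqrt d)$ has coefficients $O(d^{\ell/2})$. For each $u$, apply Lemma~\ref{lem:gate} with
\[
q\equiv du,\qquad\gamma(y)=\frac{\sqrt d\,\ip uy}{\log d},\qquad\psi(t)=Z\Big(\frac{t\log d}{\sqrt d}\Big),\qquad\eta=d^{-\ell}.
\]
Here $\|\psi\|_{C^2}=O(d^{\ell/2}\log^\ell d)$. So the mixture has mass $O(d^{\ell/2}\log^{\ell+1}d)$, and its error is $o(1)$ whenever $|\gamma(y)|\le1$. For each $y$, the remaining values of $u$ have probability at most $2e^{-(\log d)^2/2}$. They contribute $o(1)$, because $Z$ and the mixture are bounded by a power of $d$.

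Average over $u$ and apply Lemma~\ref{lem:sample} with $\lfloor(d/r)^{\ell+\delta}\rfloor$ atoms. The squared sampling error is $O(d^{-\delta}\log^{2\ell+2}d)=o(1)$, which completes the proof.
\end{proof}

\end{document}
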